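\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\numberwithin{equation}{section}

\title{The Price of One Pass when Only the Optimal\\ Prototypes are Well Conditioned}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the best approximation ratio for selecting $m$ non-negatively weighted elements from a stream of $n$ when strong concavity and smoothness are assumed only on the optimal set. Gurumoorthy and Dhurandhar obtained the ratio $\kappa$, the inverse condition number, by assuming these properties on all sets of size $m$. That assumption fails on data with near duplicates. We show that without it the optimal one-pass ratio is $(1+o(1))\,\pi^2\kappa/\ln^2 m$. The lower bound holds for every randomized algorithm with $n/m^4$ bits of memory, already for non-negative least squares. For $\kappa=1$, the target in the hard instance is an exact combination of $m$ orthonormal columns. The bound is attained, with the same constant $\pi^2$, by their threshold algorithm ProtoStream, for which their unconditional guarantee is of order $1/m$. We also show that ProtoStream loses a factor of order $\ln^2m$ even when the whole design is nearly orthonormal.
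\end{abstract}

\section{Introduction}

Datasets are worth summarizing because they are redundant. A good summary consists of a few dissimilar elements, while the dataset may hold many near copies of each. We should therefore expect the best set of $m$ elements to be well conditioned, and many other sets of that size to be nearly singular.

Gurumoorthy and Dhurandhar \cite{GD} gave two one-pass algorithms for choosing such a summary with non-negative weights. ProtoBasic keeps the $m$ elements with the largest gradient at the origin. Its ratio is $c_m/\tilde C_m$, the quotient of the restricted strong concavity (RSC) and restricted smoothness (RSM) constants. These are worst cases over all sets of size $m$, so near copies make the guarantee vacuous. ProtoStream applies a threshold to the gradient at its current solution. It is the better method in their main experiments, but their constant-factor analysis requires that a suitable candidate set fills up. They close by asking how far their conditions can be relaxed.

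We answer this question for the relaxation in which only the optimal set is well conditioned. Our main result is that a constant ratio is then impossible. Suppose that a known vector $y$ is a non-negative combination of $m$ orthonormal columns hidden in the stream. In the worst case, a one-pass algorithm with small memory explains at most a fraction
\[
(1+o(1))\,\frac{\pi^2}{\ln^2 m}
\]
of $\|y\|^2$, whatever its running time (Theorem~\ref{thm:lower}). The batch greedy algorithm explains at least a quarter.

We also prove that ProtoStream attains this fraction without modification (Theorem~\ref{thm:upper}). It is thus asymptotically optimal among small-memory one-pass algorithms, including the leading constant and the dependence on the condition number. The same is true of the Streak algorithm of \cite{EDFK}. Finally, neither algorithm has a constant ratio even under the original assumptions of \cite{GD} (Theorem~\ref{thm:global}).

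\section{Preliminaries}

Throughout, $l:\R^n\to\R$ is concave and differentiable with $l(0)=0$. We write $\nabla_S l$ for the gradient restricted to $S\subseteq[n]$, and $x^+$ for the positive part of $x$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm.

\begin{definition}[Smoothness along a set]
The function $l$ is \emph{$C$-smooth along $S$} if for all $x$, and all $h$ supported in $S$,
\[
l(x+h)\ge l(x)+\ip{\nabla l(x)}{h}-\tfrac C2\|h\|^2 .
\]
\end{definition}

\begin{definition}[Conditioned set]
The set $S$ is \emph{$(c,C)$-conditioned} if $l$ is $C$-smooth along $S$ and
$l(w)\le\ip{\nabla l(0)}{w}-\frac c2\|w\|^2$ for all $w\ge0$ supported in $S$.
\end{definition}

We always assume that $l$ is $C_1$-smooth along every single coordinate and that $0<c\le C_1\le C\le mC_1$. We put
\[
\kappa=\frac cC,\qquad \Lambda=\frac1\pi\ln\frac{mC_1}{C}.
\]
The main example is least squares with target $y$ and columns $X=(x_1,\dots,x_n)$:
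\begin{equation}\label{eq:ls}
l(w)=\tfrac12\|y\|^2-\tfrac12\|y-Xw\|^2=\mu^\top w-\tfrac12w^\top Kw,
\end{equation}
where $\mu=X^\top y$ and $K=X^\top X$. The prototype objective of \cite{GD} has this form, with $K$ a kernel matrix. Here $C_1$ bounds the squared column norms, and $S$ is $(c,C)$-conditioned whenever the principal submatrix $K_S$ has its spectrum in $[c,C]$. Unlike \cite{GD}, we take $l$ to be concave on all of $\R^n$, as it is for \eqref{eq:ls} and for logistic regression.

\section{Problem Statement}

For $L\subseteq[n]$, let $f(L)$ be the maximum of $l(w)$ over $w\ge0$ supported in $L$. We assume that it is attained, at a point $\zeta^{(L)}$. The elements arrive once, in adversarial order, and the algorithm returns a set $W$ with $|W|\le m$. We ask how large $f(W)/f(L^*)$ can be made when an optimal set $L^*$ of size at most $m$ is $(c,C)$-conditioned.

In the lower bound the algorithm knows $y$, reads the columns one at a time, and keeps $b$ bits between columns. Computation and randomness are free. The algorithm only has to name positions in the stream, and is then credited with the best weights for them.

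\section{Related Work}

Threshold algorithms give ratio $1/2-\epsilon$ for monotone submodular functions \cite{BMKK}. Regression objectives are in general only weakly submodular \cite{DK,EKDN}. For weakly submodular functions, Elenberg et al.\ \cite{EDFK} proved a constant ratio for Streak in random order and ruled out a constant in adversarial order. Their hard instance is an abstract set function. Their argument, like the submodular lower bounds in \cite{FNSZ,HKMY}, hides optimal elements among decoys that look the same on arrival, and we borrow this idea.

Altschuler et al.\ \cite{ABFMRZ} argued for guarantees that depend only on the conditioning of the optimum, also because of near duplicates. They proved such bounds for greedy column subset selection in the batch setting and under random partitions, and showed that composable core-sets need the partition to be random. Lin, Mirrokni and Woodruff \cite{LMW} study the computational hardness of sparse least squares in terms of the restricted condition number. We know of no earlier tight bound for one adversarial pass in terms of the conditioning of the optimum.

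Our analytic tools are classical. The factor $\ln^2m$ is that of the Rademacher--Menshov inequality \cite{Rad,Men}; see \cite{CLS} for explicit constants. The Hilbert matrix is the standard extremal example for this inequality and for triangular truncation \cite{KP}, whose norm in dimension $m$ is asymptotic to $\frac1\pi\ln m$ \cite{ACN}. Oswald \cite{Osw} used triangular truncation to analyze successive over-relaxation. We do not claim Lemma~\ref{lem:rm} as new, and prove it to have the exact form we need. Our information argument combines the usual bound for the indexing problem with a hybrid argument in the style of \cite{KKS}. Our contribution is a stream that forces every small-memory algorithm to pay for a triangular truncation, together with the matching analysis.

\section{Methods and Results}

We first analyze ProtoStream and then construct streams on which no algorithm does better. The full proofs are in Appendix~\ref{sec:proofs}.

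\subsection{Algorithmic Description for ProtoStream}

The algorithm of \cite{GD} has a parameter $\epsilon\in(0,1)$. When element $j$ arrives, it does the following.
\begin{enumerate}
\item It updates $\rho$, the largest value of $(\nabla_i l(0)^+)^2$ seen so far, and keeps an element that attains it.
\item It keeps a set $L_\tau$ for each integer power $\tau$ of $1+\epsilon$ in $[\frac{\rho}{2m},\frac{\rho m}{2}]$. New sets start empty.
\item It adds $j$ to each $L_\tau$ with $|L_\tau|<m$ and $\nabla_j l(\zeta^{(L_\tau)})\ge\sqrt{2\tau/m}$.
\end{enumerate}
The output is the best of the sets $L_\tau$ and the retained singleton. The algorithm stores $O(\epsilon^{-1}m\log m)$ elements and does not know $c$, $C_1$ or $C$.

Streak \cite{EDFK} has the same structure. It retains the best singleton, of value $F_1$, and uses the powers $\tau$ of $1-\epsilon$ in $[\frac{(1-\epsilon)F_1}{9m^2},F_1m]$. It accepts $j$ when $f(L_\tau\cup\{j\})-f(L_\tau)\ge\tau/m$.

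ProtoBasic is not competitive in our setting. For $y=e_1+\dots+e_m$ and a stream of $m$ copies of $e_1$ followed by $e_2,\dots,e_m$, its ratio is $1/m$.

\subsection{Theoretical Guarantees}

The optimal elements are rejected at different times, and without submodularity a small gradient may later grow again. We therefore control the whole trajectory of each gradient coordinate.

\begin{lemma}\label{lem:drift}
If $l$ is $C$-smooth along $S$ and $L\subseteq L'$, then
\[
\|\nabla_S l(\zeta^{(L)})-\nabla_S l(\zeta^{(L')})\|^2\le2C\,\bigl(f(L')-f(L)\bigr).
\]
\end{lemma}
\begin{proof}[Proof Sketch]
Apply the standard co-coercivity argument along $S$.
\end{proof}

\begin{lemma}[Rademacher--Menshov inequality]\label{lem:rm}
Let $\phi_0=0,\phi_1,\dots,\phi_M\in\R^S$ satisfy $\|\phi_a-\phi_{a'}\|^2\le|a-a'|/M$ for all $a,a'$. Then, with the maximum taken in each coordinate separately,
\[
\bigl\|\max\nolimits_a|\phi_a|\bigr\|\le\tfrac1\pi\ln M+3 .
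\]
\end{lemma}
\begin{proof}[Proof Sketch]
Make the sequence periodic and apply a weighted Cauchy--Schwarz inequality to its Fourier coefficients.
\end{proof}

\begin{lemma}\label{lem:chain}
Let $S$ be $(c,C)$-conditioned with $|S|\le m$, let $\emptyset=L_0\subseteq\dots\subseteq L_q$, and let $\theta\ge0$. Suppose that each $j\in S$ has an index $i$ with $\nabla_j l(\zeta^{(L_i)})\le\theta$. Then
\[
\sqrt{2cf(S)}\le\theta\sqrt m+(\Lambda+4)\sqrt{2Cf(L_q)} .
\]
\end{lemma}
\begin{proof}[Proof Sketch]
Use the value $f(L_i)$ as a clock. Lemma~\ref{lem:drift} then gives the hypothesis of Lemma~\ref{lem:rm}.
\end{proof}

\begin{theorem}[Guarantee for ProtoStream]\label{thm:upper}
For every stream order and every $(c,C)$-conditioned set $S$ with $|S|\le m$, the output $W$ of ProtoStream satisfies
\[
f(W)\ge\frac{\kappa}{(\Lambda+6)^2}\,f(S).
\]
The same bound holds for Streak with $\epsilon\le1/2$.
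\end{theorem}
\begin{proof}[Proof Sketch]
The set with threshold just above $C_1f(W)$ cannot fill up. Apply Lemma~\ref{lem:chain} to its history.
\end{proof}

\subsection{Construction of the Hard Streams}

Assume that $\Lambda>3$, and that $C_1=C$ or $C_1\ge2c$. Put $g=1$ if $C_1=C$, and $g=\lceil2C/C_1\rceil$ otherwise. Let $T=\lfloor m/g\rfloor$ and $N=\lfloor n/m\rfloor$. On a first reading one may take $c=C_1=C=1$, so that $g=1$ and $T=m$.

For $t,s\in[T]$, define the shifted Hilbert matrix and its truncated row sums by
\[
H_{ts}=\frac1{\pi(t-s+\frac12)},\qquad \lambda_t=\sum_{s\le t}H_{ts}.
\]
The matrix is bounded, while these sums grow (see Appendix~\ref{app:geom}):
\begin{equation}\label{eq:H}
\|H\|\le1,\qquad \tfrac1\pi\ln(2t)\le\lambda_t\le\tfrac2\pi(1+\ln t).
\end{equation}
Put $u=\lambda/\|\lambda\|$, $\bar\lambda=\|\lambda\|/\sqrt T$ and $B=(I-uu^\top)H$. Let $\Pi$ be the $g\times g$ matrix with all entries $1/g$. On $\R^T\otimes\R^g$ define
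\[
P=(I-uu^\top)\otimes\Pi,\qquad K^*=cI+(C-c)P,\qquad R=\bigl(K^*-C\,BB^\top\otimes\Pi\bigr)^{1/2}.
\]
The square root exists because $P$ is an orthogonal projection and $K^*\succeq CP\succeq C\,BB^\top\otimes\Pi$.

A \emph{key} is a unit vector in $\{\pm D^{-1/2}\}^D$, where $D=\lceil8(1+\ln T)^2\ln(2n^2)\rceil$. For $t\in[T]$, $k\in[g]$ and keys $\xi=(\xi_1,\dots,\xi_T)$, define the column
\[
x_{t,k}(\xi)=\Bigl(Re_{t,k};\ \sqrt{C/g}\,B_{t1}\xi_1;\ \dots;\ \sqrt{C/g}\,B_{tT}\xi_T\Bigr)\in\R^{Tg+TD}.
\]
The target is the fixed unit vector $y=(\bar u;0;\dots;0)$, where $\bar u=u\otimes\mathbf1/\sqrt g$.

Draw \emph{true keys} $v=(v_1,\dots,v_T)$ and indices $J_1,\dots,J_T\in[N]$ independently and uniformly. The stream consists of blocks $1,\dots,T$, followed by zero columns up to length $n$. Block $t$ has $N$ bundles. Its $i$th bundle consists of the $g$ columns
\[
x_{t,k}(v_1,\dots,v_t,Z_{t,i}),\qquad k\in[g].
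\]
For $i=J_t$, the \emph{tail} $Z_{t,i}$ is $(v_{t+1},\dots,v_T)$. Every other tail is a fresh uniform sequence of $T-t$ keys. Let $L^*$ be the union over $t$ of bundle $J_t$ of block $t$. We call all other columns \emph{decoys}.

Thus a decoy in block $t$ has the correct past keys and random future keys. In the directions of the true keys, $L^*$ carries the matrix $B$, whose rows cancel since $u^\top B=0$. Up to small noise, the decoys carry only the lower triangle of $B$, and the cancellation is lost.

\subsection{Impossibility Result}

\begin{lemma}\label{lem:geom}
In every realization, all columns have squared norm at most $C_1$ and $\mu\ge0$. The set $L^*$ is $(c,C)$-conditioned, and $y$ is a non-negative combination of its columns. Let $z$ be the unit vector $(0;v_1;\dots;v_T)/\sqrt T$. With probability at least $1-1/n$, every decoy $j$ satisfies
\begin{equation}\label{eq:decoy}
\bigl|\sqrt\kappa\,\ip{x_j}{z}-\bar\lambda\mu_j\bigr|\le\tfrac32\mu_j .
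\end{equation}
\end{lemma}
\begin{proof}[Proof Sketch]
The Gram matrix of $L^*$ is $K^*$. For a decoy, the past keys contribute a truncated row sum of $B$, and Hoeffding's inequality controls the future keys.
\end{proof}

\begin{lemma}\label{lem:hide}
The output $W$ of any one-pass algorithm with $b$ bits satisfies
\[
\Pr[W\cap L^*\ne\emptyset]\le T\sqrt{\frac b{2N}}+\frac mN .
\]
\end{lemma}
\begin{proof}[Proof Sketch]
Replace the true tails by random ones, one block at a time. The memory holds about $b/N$ bits of information on the tail that is replaced.
\end{proof}

\begin{theorem}[Lower bound for all one-pass algorithms]\label{thm:lower}
Assume that $\Lambda>3$, and that $C_1=C$ or $C_1\ge2c$. Let $0<\eta<1$, and consider any randomized one-pass algorithm with $1\le b\le\eta^2n/(16m^3)$ bits. There is an instance of \eqref{eq:ls} in dimension $O(m\log^2m\log n)$ with the following properties.
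\begin{enumerate}
\item All $n$ columns have squared norm at most $C_1$.
\item The target is a non-negative combination of the columns of a $(c,C)$-conditioned set $L^*$ with $|L^*|\le m$. In particular, $L^*$ is optimal.
\item With probability at least $1-\eta$, the output $W$ satisfies
\[
f(W)\le\frac{\kappa}{(\Lambda-3)^2}\,f(L^*).
\]
\end{enumerate}
\end{theorem}
\begin{proof}[Proof Sketch]
The algorithm returns only decoys. By \eqref{eq:decoy}, each unit of progress along $y$ then creates about $\Lambda/\sqrt\kappa$ units of error along $z$.
\end{proof}

Fix $c,C_1,C$ as in the theorem and let $m\to\infty$. Taking $\eta=4/\sqrt m$ shows that no algorithm with $n/m^4$ bits has expected ratio above
\[
(1+o(1))\,\frac{\pi^2\kappa}{\ln^2m},
\]
and Theorem~\ref{thm:upper} attains this value. Each column of the construction is described by $O(m\log^2m\log n)$ bits. ProtoStream therefore fits within this memory bound already for $n$ polynomial in $m$. The case $c=C_1=C=1$ is the orthonormal statement of the introduction.

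The order of the loss is unchanged if we restore RSC on all sets, or also allow signed weights. It is the smoothness assumption of \cite{GD} that cannot be confined to one set.

\begin{corollary}\label{cor:ridge}
Take $c=C_1=C=1$ in the construction and replace $l$ by $l'(w)=l(w)-\frac12\|w\|^2$. Then $l'$ is $1$-strongly concave on $\R^n$ and $2$-smooth along each coordinate, and $L^*$ is $(2,2)$-conditioned with value $1/4$. Every algorithm as in Theorem~\ref{thm:lower} has an instance on which, with probability at least $1-\eta$, all real vectors $w$ supported in its output satisfy $l'(w)=O(1/\ln^2m)$.
\end{corollary}

\subsection{ProtoStream under Global RSC and RSM}

One might hope that ProtoStream shares the constant ratio of ProtoBasic when all sets are well conditioned. The same Hilbert matrix shows that it does not.

\begin{theorem}\label{thm:global}
Fix $\delta\in(0,1)$. For all large $m$ there is an instance of \eqref{eq:ls} in which $K$ has unit diagonal and spectrum in $[1-\delta,1+\delta]$, and on which ProtoStream and Streak have ratio $O(1/(\delta\ln m)^2)$ for every $\epsilon$.
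\end{theorem}
\begin{proof}[Proof Sketch]
A few bait elements pass every threshold. Their small correlations add up and make the gradient of every other element non-positive when it arrives. Most of the budget is then left unused.
\end{proof}

\section{Discussion}

Confining the assumptions of \cite{GD} to the optimal set costs a factor of $(1+o(1))\ln^2m/\pi^2$, and ProtoStream pays no more than this. The loss is due to streaming alone. By Lemma~\ref{lem:drift} and \eqref{eq:opt} below, as long as $f(L)\le\kappa f(L^*)/4$ we have $\|\nabla_{L^*}l(\zeta^{(L)})^+\|^2\ge cf(L^*)/2$. By \eqref{eq:gain}, each batch greedy step then gains at least $\kappa f(L^*)/(4m)$, so greedy has ratio at least $\kappa/4$.

Our bounds are asymptotic, and the additive constants beside $\Lambda$ dominate at practical values of $m$. The construction also does not produce Gaussian kernel matrices. The guarantee applies to that kernel, but the lower bound does not. We leave open how many passes restore a ratio of order $\kappa$ when the number of stored elements is independent of $n$.

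\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:drift}}

Write $x=\zeta^{(L)}$ and $x'=\zeta^{(L')}$. Since $x$ is feasible for $L'$, optimality of $x'$ gives $\ip{\nabla l(x')}{x-x'}\le0$. For $h$ supported in $S$, smoothness and concavity therefore give
\[
l(x)+\ip{\nabla l(x)}h-\tfrac C2\|h\|^2\le l(x+h)\le l(x')+\ip{\nabla l(x')}h .
\]
Take $h=(\nabla_S l(x)-\nabla_S l(x'))/C$. \qed

\medskip
We record two inequalities that correspond to Lemmas 5.1 and 5.2 of \cite{GD}. Optimality gives $\nabla_j l(\zeta^{(L')})\le0$ for $j\in L'$. The lemma with $S=\{j\}$ and $L'=L\cup\{j\}$ thus yields
\begin{equation}\label{eq:gain}
\bigl(\nabla_j l(\zeta^{(L)})^+\bigr)^2\le2C_1\bigl(f(L\cup\{j\})-f(L)\bigr).
\end{equation}
If $S$ is $(c,C)$-conditioned, maximizing $\ip{\nabla l(0)}w-\frac c2\|w\|^2$ over $w\ge0$ supported in $S$ yields
\begin{equation}\label{eq:opt}
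2cf(S)\le\|\nabla_S l(0)^+\|^2 .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:rm}}

The case $M=1$ is immediate, so let $M\ge2$. Extend the sequence by $\phi_{a+M}=\phi_a+\phi_M$. Then $\psi_a=\phi_a-\frac aM\phi_M$ has period $M$. For $1\le d<M$ put
\[
E_d=\sum_{a=0}^{M-1}\|\psi_{a+d}-\psi_a\|^2=E_{M-d}.
\]
The vectors $\psi_{a+d}-\psi_a$ are the vectors $\phi_{a+d}-\phi_a$ minus their mean, so $E_d\le\sum_a\|\phi_{a+d}-\phi_a\|^2$. A term with $a+d\le M$ is at most $d/M$. There are fewer than $d$ other terms, and each equals $\|(\phi_M-\phi_a)+\phi_{a+d-M}\|^2\le2d/M$. Hence $E_d\le d+d^2/M$.

Write $\psi_a=\sum_{k=0}^{M-1}\hat\psi_ke^{2\pi ika/M}$. Parseval's identity gives
\[
E_d=4M\sum_k\|\hat\psi_k\|^2\sin^2\frac{\pi kd}M .
\]
Applied to the indicator of $k$ consecutive residues, it also gives
\[
\sum_{d=1}^{M-1}\frac{\sin^2(\pi kd/M)}{\sin^2(\pi d/M)}=k(M-k).
\]
Since $\sin^{-2}x\le x^{-2}+1$ on $(0,\pi/2]$, we obtain
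\begin{align*}
Q:=\sum_{k=1}^{M-1}k(M-k)\|\hat\psi_k\|^2
&=\frac1{4M}\sum_{d=1}^{M-1}\frac{E_d}{\sin^2(\pi d/M)}\\
&\le\frac1{2M}\sum_{1\le d\le M/2}\Bigl(d+\frac{d^2}M\Bigr)\Bigl(\frac{M^2}{\pi^2d^2}+1\Bigr)\\
&\le\frac M{2\pi^2}\Bigl(\ln\frac M2+\frac32+\frac{3\pi^2}8\Bigr)\le\frac{M(\ln M+5)}{2\pi^2}.
\end{align*}
Also $\sum_{k=1}^{M-1}\frac1{k(M-k)}\le\frac2M(\ln M+1)$. Apply Cauchy--Schwarz to the Fourier expansion of each coordinate, and sum over the coordinates:
\[
\bigl\|\max\nolimits_a|\psi_a-\hat\psi_0|\bigr\|^2\le\frac{2(\ln M+1)}M\,Q\le\frac{(\ln M+3)^2}{\pi^2}.
\]
Let $\bar\phi$ be the mean of $\phi_0,\dots,\phi_{M-1}$. For $0\le a\le M$,
\[
\phi_a=(\psi_a-\hat\psi_0)+\bar\phi+\Bigl(\frac aM-\frac{M-1}{2M}\Bigr)\phi_M .
\]
The last coefficient has absolute value at most $1$, and $\|\bar\phi\|,\|\phi_M\|\le1$. The norm in the lemma is therefore at most $(\ln M+3)/\pi+2\le\frac1\pi\ln M+3$. \qed

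\subsection{Proof of Lemma~\ref{lem:chain}}

Let $F=f(L_q)$ and define $G(f(L_i))=\nabla_S l(\zeta^{(L_i)})$. By Lemma~\ref{lem:drift}, this is consistent when values repeat. If $F=0$, then $G(0)\le\theta$ in every coordinate, and \eqref{eq:opt} finishes the proof. Otherwise extend $G$ to $[0,F]$ by linear interpolation. We claim that for $t\le t'$ and $j\in S$,
\[
\|G(t)-G(t')\|^2\le2C(t'-t),\qquad |G_j(t)-G_j(t')|^2\le2C_1(t'-t).
\]
At the nodes $f(L_i)$ this is Lemma~\ref{lem:drift}. For other points, draw $U$ uniformly from $(0,1)$. Round each $t$ to the right endpoint of its interval if its relative position there exceeds $U$, and to the left endpoint otherwise. The rounded points satisfy $\hat t\le\hat t'$, $\E\hat t=t$ and $\E G(\hat t)=G(t)$. Jensen's inequality proves the claim.

Let $M=\lceil mC_1/C\rceil\le2mC_1/C$ and $\phi_a=(G(aF/M)-G(0))/\sqrt{2CF}$. These vectors satisfy the hypothesis of Lemma~\ref{lem:rm}. For each $j\in S$, there is a point where $G_j\le\theta$. It lies within $F/(2M)$ of a grid point $aF/M$, and between the two $G_j$ changes by at most $\sqrt{C_1F/M}\le\sqrt{CF/m}$. Hence
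\[
G_j(0)^+\le\theta+\sqrt{CF/m}+\sqrt{2CF}\,\max\nolimits_a|\phi_a(j)| .
\]
Taking norms over $j\in S$ gives
\[
\|G(0)^+\|\le\theta\sqrt m+\sqrt{2CF}\Bigl(\frac1{\sqrt2}+\Lambda+\frac{\ln2}\pi+3\Bigr).
\]
The bracket is less than $\Lambda+4$, and \eqref{eq:opt} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $A=f(W)$, and let $\rho$ have its final value. If $\rho=0$, then $f\equiv0$ by concavity. Otherwise \eqref{eq:gain}, applied to the retained singleton, gives $A\ge\rho/(2C_1)>0$. Choose a power $\tau$ of $1+\epsilon$ with $C_1A<\tau\le2C_1A$, and put $\theta=\sqrt{2\tau/m}$.

Consider the run of step 3 with this $\tau$ from the start of the stream. While $\tau$ lies above the current interval, $\theta$ exceeds every gradient at the origin seen so far, so this run accepts nothing. Since $\tau>\rho/2$, the threshold never falls below the interval. The run therefore ends either with the empty set or with the set $L_\tau$ kept by ProtoStream. In both cases its value is at most $A$.

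By \eqref{eq:gain}, each acceptance gains at least $\tau/(mC_1)>A/m$, so the set never reaches size $m$. Every rejected element thus has gradient less than $\theta$ on arrival. Every accepted element has gradient at most $0$ just after acceptance. Lemma~\ref{lem:chain} gives
\[
\sqrt{2cf(S)}\le\sqrt{4C_1A}+(\Lambda+4)\sqrt{2CA}\le(\Lambda+6)\sqrt{2CA},
\]
which is the claim.

For Streak we have $A\ge F_1$. If $F_1=0$, then $f\equiv0$ by \eqref{eq:gain} and concavity. Otherwise choose a power $\tau$ of $1-\epsilon$ in $(A,2A]$. As before, its run accepts nothing before the threshold enters the interval, is never discarded, and never fills up. By \eqref{eq:gain}, rejected elements have gradient at most $\theta=\sqrt{4C_1A/m}$ on arrival. The same display applies. \qed

\subsection{Proof of (\ref{eq:H}) and Lemma~\ref{lem:geom}}\label{app:geom}

We have $H_{ts}=\frac1{2\pi i}\int_0^{2\pi}e^{i(t-s+1/2)x}\,dx$. Hence, for real vectors $\alpha$ and $\beta$,
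\[
|\alpha^\top H\beta|\le\frac1{2\pi}\int_0^{2\pi}\Bigl|\sum_t\alpha_te^{itx}\Bigr|\,\Bigl|\sum_s\beta_se^{-isx}\Bigr|\,dx\le\|\alpha\|\,\|\beta\| .
\]
The sum $\pi\lambda_t=\sum_{d=0}^{t-1}(d+\frac12)^{-1}$ is at least $\int_0^t(x+\frac12)^{-1}dx\ge\ln(2t)$, and at most $2\sum_{d=1}^t1/d$. This proves \eqref{eq:H}. It follows that $BB^\top\preceq I-uu^\top$, as used in the definition of $R$.

\emph{The columns and the target.} Keys are unit vectors, so for every $\xi$ the vectors $x_{t,k}(\xi)$ have Gram matrix $R^2+C\,BB^\top\otimes\Pi=K^*$. Its spectrum lies in $[c,C]$. Its diagonal entries are at most $c+(C-c)/g$, which is at most $C_1$ by the choice of $g$. The columns of $L^*$ are the vectors $x_{t,k}(v)$, so $L^*$ is $(c,C)$-conditioned.

Since $P\bar u=0$ and $B^\top u=0$, we have $R^2\bar u=c\bar u$, and thus $R\bar u=\sqrt c\,\bar u$. Consequently
\begin{equation}\label{eq:mu}
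\ip{x_{t,k}(\xi)}y=\sqrt{c/g}\;u_t>0,\qquad \sum_{t,k}\bar u_{t,k}\,x_{t,k}(v)=\sqrt c\,y .
\end{equation}

\emph{The decoys.} Zero columns satisfy \eqref{eq:decoy} trivially. Let $j$ be a decoy in block $t$ with keys $\xi$, and put $\nu=\sum_{s>t}B_{ts}\ip{\xi_s}{v_s}$. With $\mathbf1_{\le t}$ the indicator of $[t]$,
\[
\ip{x_j}z=\sqrt{\frac C{gT}}\,\bigl(\lambda_t-u_t\,u^\top H\mathbf1_{\le t}+\nu\bigr).
\]
Using \eqref{eq:mu} and $\lambda_t=\bar\lambda u_t\sqrt T$, we get
\[
\frac{\sqrt\kappa\,\ip{x_j}z}{\mu_j}=\bar\lambda-\frac{u^\top H\mathbf1_{\le t}}{\sqrt T}+\frac\nu{u_t\sqrt T}.
\]
The middle term has absolute value at most $1$, because $\|H\|\le1$. For the last term, note that $u_t\sqrt T\ge\lambda_1/\lambda_T\ge1/(1+\ln T)$. Given $v$, the variable $\nu$ is a sum of independent signs whose squared coefficients total $\sum_{s>t}B_{ts}^2/D\le1/D$. By Hoeffding's inequality,
\[
\Pr\Bigl[|\nu|>\frac1{2(1+\ln T)}\Bigr]\le2\exp\Bigl(-\frac D{8(1+\ln T)^2}\Bigr)\le\frac1{n^2}.
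\]
A union bound over the decoys proves \eqref{eq:decoy}. \qed

\subsection{Proof of Lemma~\ref{lem:hide}}

Fix the random bits of the algorithm. For $0\le t\le T$, let $\mathcal D_t$ be the experiment in which \emph{all} tails in blocks $1,\dots,t$ are fresh and uniform, and the later blocks are generated as before. In each experiment, $L^*$ denotes the set of positions specified by $J_1,\dots,J_T$. The actual stream is $\mathcal D_0$. Under $\mathcal D_T$, the stream is independent of $J_1,\dots,J_T$, so $W$ meets $L^*$ with probability at most $m/N$.

We compare $\mathcal D_{t-1}$ with $\mathcal D_t$. Condition on $v_1,\dots,v_t$ and on the tails in blocks $1,\dots,t-1$. These data have the same law in both experiments, and they determine the memory at the start of block $t$. In both experiments they are independent of $v_{>t}=(v_{t+1},\dots,v_T)$ and of $J_1,\dots,J_T$.

In both experiments, the tails $Z_1,\dots,Z_N$ of block $t$ are independent and uniform, and they are independent of $J_t$. The memory $\sigma$ after the block is a fixed function of them. Under $\mathcal D_{t-1}$ we have $v_{>t}=Z_{J_t}$. Under $\mathcal D_t$, the sequence $v_{>t}$ is uniform and independent of $(J_t,\sigma)$. The Kullback--Leibler divergence between the two laws of $(J_t,\sigma,v_{>t})$ is therefore
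\[
\frac1N\sum_{i=1}^NI(\sigma;Z_i)\le\frac{I(\sigma;Z_1,\dots,Z_N)}N\le\frac{b\ln2}N ,
\]
where the first inequality uses the independence of the $Z_i$. By Pinsker's inequality, the total variation distance is at most $\sqrt{b/(2N)}$.

Both experiments generate $(W,L^*)$ from this triple in the same way. They draw the other indices $J_s$, build blocks $t+1,\dots,T$ from $v$ and fresh tails, and resume the algorithm from $\sigma$. The two laws of $(W,L^*)$ are thus also within $\sqrt{b/(2N)}$. Average over the conditioning and sum over $t$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

By Lemma~\ref{lem:geom}, every realization has properties 1 and 2, with $f(L^*)=1/2$. The dimension is $Tg+TD=O(m\log^2m\log n)$.

The bound on $b$ forces $n\ge16m^3/\eta^2$, so $N\ge n/(2m)$. Let $\mathcal E$ be the event that $W$ contains only decoys and that all decoys satisfy \eqref{eq:decoy}. By Lemmas~\ref{lem:geom} and~\ref{lem:hide}, it fails with probability at most
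\[
\sqrt{\frac{m^3b}n}+\frac{2m^2+1}n\le\frac\eta4+\frac{3\eta^2}{16m}<\eta .
\]
By averaging, there is a fixed realization on which $\mathcal E$ has probability at least $1-\eta$ over the algorithm's random bits.

Since $g\le3C/C_1$ and $\Lambda>3$, we have $m\ge g$ and $T\ge m/(2g)\ge mC_1/(6C)$. From \eqref{eq:H} and $T!\ge(T/e)^T$,
\begin{equation}\label{eq:lambda}
\bar\lambda\ge\frac1T\sum_t\lambda_t\ge\frac1\pi\ln\frac{2T}e\ge\Lambda-1 .
\end{equation}
On $\mathcal E$, every $w\ge0$ supported in $W$ therefore satisfies
\[
\|Xw\|\ge\ip{Xw}z\ge\frac{\Lambda-3}{\sqrt\kappa}\,\mu^\top w\ge0 .
\]
It follows that
\[
f(W)\le\max_{a\ge0}\Bigl(a-\frac{(\Lambda-3)^2}{2\kappa}a^2\Bigr)=\frac\kappa{(\Lambda-3)^2}\,f(L^*).
\]
This is property 3. \qed

\subsection{Proof of Corollary~\ref{cor:ridge}}

The Hessian of $l'$ is $-(K+I)$. Here $K^*=I$ and $\mu_{L^*}=u$, which gives the statements about $l'$ and $L^*$. An algorithm for $l'$ reads the same stream, so the bound on the probability of $\mathcal E$ still holds.

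Since $T=m>e^{3\pi}$, the bounds \eqref{eq:H} and \eqref{eq:lambda} give
\[
\sqrt m\,\max_j\mu_j=\frac{\lambda_T}{\bar\lambda}\le\frac{2(1+\ln m)}{\ln(2m/e)}\le\frac83 .
\]
On $\mathcal E$, every real $w$ supported in $W$ therefore satisfies
\[
\bar\lambda\,\mu^\top w\le\ip{Xw}z+\tfrac32\sum_j\mu_j|w_j|\le\|Xw\|+4\|w\| .
\]
Substitute this into $l'$ and maximize over $\|Xw\|$ and $\|w\|$ separately. The result is $l'(w)\le17/(2\bar\lambda^2)=O(1/\ln^2m)$. \qed

\subsection{Proof of Theorem~\ref{thm:global}}

In this proof let $g=\lfloor(\delta\ln m/(2\pi))^2\rfloor$ and $T=\lfloor m/g\rfloor$. Take $m$ so large that $g\ge2$ and $T\ge\sqrt m$, and take $H$ of order $2T$. The elements are baits $a_1,\dots,a_{2T}$ and pairs $(t,k)$ with $T<t\le2T$ and $k\in[g]$.

Put $\mu=\mathbf1$. Let $K$ be the symmetric matrix with unit diagonal whose only other non-zero entries are
\[
K_{(t,k),a_s}=K_{a_s,(t,k)}=\delta H_{ts}/\sqrt g .
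\]
This off-diagonal block has norm at most $\delta$, so the spectrum of $K$ lies in $[1-\delta,1+\delta]$. The instance has the form \eqref{eq:ls} with $X=K^{1/2}$ and $y=K^{-1/2}\mu$. The baits arrive in order, and the pairs $(t,k)$ arrive just after $a_t$.

From the first element on, $\rho=1$ and $F_1=1/2$. All gradient thresholds of ProtoStream thus lie in $(0,1]$, and all gain thresholds of Streak lie in $(0,1/2]$. Suppose that a candidate set equals $\{a_1,\dots,a_t\}$. Its optimal weights are all $1$. A pair $(t,k)$ then has gradient $1-\delta\lambda_t/\sqrt g\le0$, because $\lambda_t\ge\frac1\pi\ln T\ge\frac1{2\pi}\ln m$. By concavity its gain is zero, so both algorithms reject it. The next bait has gradient $1$ and gain $1/2$. Both algorithms accept it, since $2T\le m$.

By induction, every candidate set ends as the set of baits, whose value is $T$. The $gT\le m$ pairs have value $gT/2$. The ratio is at most $2/g=O(1/(\delta\ln m)^2)$. \qed

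\end{document}
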